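# THE SIZE OF A UNIQUENESS TEST IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangasarian's criterion for the uniqueness of a solution of a linear program in $n$ variables consists of a rank computation and one linear program of about the original size. We determine the price of dropping the rank computation. We consider tests whose coefficients are affine functions of the active constraints and which are correct for all real data, with enough active constraints for uniqueness to be possible. Any such linear system whose solvability decides uniqueness has at least $n(n-1)/2$ unknowns and at least $n(n-1)/2$ data-dependent constraints, and $n(n+3)/2$ such constraints suffice. If $s<n$ second-order cone constraints are allowed and $O(n)$ constraints are active, the least size of a system that is solvable exactly when uniqueness fails is $\Theta(n^2/(s+1))$.

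---

This paper asks how small a test for the uniqueness of a linear programming solution can be. Dantzig's condition of positive reduced costs [2] is only sufficient. Mangasarian [8] gave several exact conditions, and in his Remark 2 singled out two as probably the easiest to check. Each requires one more linear program and, separately, a test of linear independence. Appa [1] uses one more linear program alone, but he starts from a solution known to be a vertex, which settles the independence question in advance. Without that knowledge one can avoid the rank test by solving $n+1$ linear programs. We show that this loss of a factor of order $n$ is unavoidable for exact linear tests whose coefficients depend affinely on the data. We know of no earlier superlinear lower bound for such tests.

There are two theorems. Theorem 1 treats convex systems that are solvable exactly when the solution is unique, and Corollary 1 treats adaptive sequences of linear programs. Theorem 2 treats conic systems that are solvable exactly when the solution is not unique, and measures what nonpolyhedral cones can save. Corollary 2 combines the two for linear systems.

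The closest earlier result is that an affine space of nonsingular $n\times n$ matrices has dimension at most $n(n-1)/2$; see Meshulam [10], Quinlan [11] and de Seguins Pazzis [13]. Our count of constraints in Theorem 1 is an adaptation of that fact. It says nothing about systems with few unknowns and many inequalities. For those we prove a sharp bound on covering the nonsingular matrices by *convex* sets. Its proof uses pairs of points that no admissible convex set can contain, an idea related to the hiding sets of Kaibel and Weltge [4]. Theorem 2 uses facial reduction in the forms given by Liu and Pataki [6] and by Lourenço, Muramatsu and Tsuchiya [7].

Let $\bar x\in R^n$, $n\ge2$, solve the problem

$$\text{Minimize } p^Tx\quad\text{subject to}\quad Ax=b,\ \ Cx\ge d, \tag{1}$$

and let $(\bar u,\bar v)$ solve its dual. Let the $r\times n$ matrix $E$ consist of the rows of $A$ and the rows $C_i$ with $\bar v_i>0$. Let the $l\times n$ matrix $G$ consist of the remaining rows of $C$ that are active at $\bar x$. By complementary slackness, the solution set coincides near $\bar x$ with $\bar x+T$, where

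$$T=\{x\mid Ex=0,\ Gx\ge0\}.$$

By [8, Theorem 2 (iv), (x)], uniqueness of $\bar x$ is equivalent to $T=\{0\}$, and also to

$$\operatorname{rank}\begin{pmatrix}E\\G\end{pmatrix}=n\quad\text{and}\quad E^Tu+G^Tv=0,\ v\ge e\ \text{ is solvable}. \tag{2}$$

Here $e$ is a vector of ones. **We assume throughout that $r\ge n$ or $r+l>n$**, since otherwise $T$ is never $\{0\}$.

Every pair $(E,G)$ occurs. Minimize $e^TEx$ subject to $Ex\ge0$, $Gx\ge0$, and take $\bar x=0$ with multipliers $(e,0)$. All the data of this problem are affine in $(E,G)$, so our lower bounds are unaffected if a test may also use $p,b,d,\bar x,\bar u,\bar v$ affinely.

It costs little to treat partial uniqueness as well. Fix $1\le k\le n$. Call $(E,G)$ *determined* if the last $k$ components of every $x\in T$ vanish, that is, if all solutions of (1) agree in their last $k$ variables. The case $k=n$ is uniqueness. Put

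$$D=kn-\frac{k(k+1)}2,$$

so that $D=n(n-1)/2$ when $k=n$.

A *test* is a system

$$Hy+h\in K \tag{3}$$

in an unknown vector $y$. Here $K$ is a fixed convex semialgebraic set, and the entries of $H$ and $h$ are affine functions of the entries of $(E,G)$. The set and the functions may depend in any way on $n,r,l,k$.

The test is *positive* if (3) is solvable exactly for the determined real pairs $(E,G)$, and *negative* if it is solvable exactly for the other real pairs. It is *linear* if it is a system of linear equations and nonstrict inequalities.

Let $\mu$ be the number of rows of $[H\ h]$ that depend on $(E,G)$, and let $\nu$ be the number of columns of $H$ that do. Constraints and unknowns whose coefficients are all constant are thus not counted, which strengthens the lower bounds.

**Theorem 1**

(i) Every positive test has $\nu\ge D$ and $\mu\ge D+k$. If $k=n$ and $l>n$, then $\mu\ge n(n+3)/2$.

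(ii) There is a linear positive test with $\mu\le(k+1)n$. If $l=0$ there is one with $\mu=D+k$, and if $k=n$ there is one with $\mu\le n(n+3)/2$.

Call an $n\times n$ matrix *good* if the last $k$ components of every vector in its kernel vanish. The bound on $\nu$ rests on the following lemma.

**Lemma** Let $S_{i,z}$, for $i\in\{1,\dots,J\}$ and $z\in R^\nu$, be convex sets of good matrices whose union contains every nonsingular matrix. Suppose that $\{(z,M)\mid M\in S_{i,z}\}$ is semialgebraic for each $i$. Then $\nu\ge D$.

**Proof** We use three standard facts.

- A semialgebraic family of nonempty sets has a semialgebraic selection [3, Chapter 6].
- A semialgebraic map on an open set is continuous off the zero set of some nonzero polynomial, by cell decomposition [3, Chapter 3].
- If $\nu<D$, a continuous map from the unit sphere of a $D$-dimensional normed space to $R^\nu$ takes equal values at some pair of antipodal points. This is the Borsuk–Ulam theorem [9].

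Suppose $\nu<D$. For $t>0$ put $\Delta=\operatorname{diag}(t,t^2,\dots,t^n)$. Let $L$ and $R$ range over the lower and upper triangular matrices with unit diagonal, and regard $(L,R)$ as a point of a Euclidean space of dimension $n(n-1)$. Since $L\Delta^2R$ is nonsingular, there is a semialgebraic map $\sigma(t,L,R)=(i,z)$ with

$$L\Delta^2R\in S_{\sigma(t,L,R)}.$$

Choose a nonzero polynomial $f(t,L,R)$ such that $\sigma$ is continuous where $t>0$ and $f\ne0$. After dividing $f$ by a power of $t$, we may assume that $f(0,L_0,R_0)\neq0$ for some $(L_0,R_0)$. Then $\sigma$ is continuous on $(0,t_0)\times B$, for some $t_0>0$ and some ball $B$ centered at $(L_0,R_0)$. Its index $i$ is constant there, because this set is connected.

Let $\Sigma$ be the set of strictly lower triangular matrices $N$ that have spectral norm $1$ and whose first $n-k$ rows vanish. It is the unit sphere of a normed space of dimension $(n-1)+\dots+(n-k)=D$. For $N\in\Sigma$ define

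$$L(N)=L_0\,\Delta(I+N)\Delta^{-1},\qquad R(N)=\Delta^{-1}(I-N^T)\Delta\,R_0.$$

These matrices are triangular with unit diagonal. The entries of $\Delta N\Delta^{-1}$ are $t^{a-b}N_{ab}$, and they vanish unless $a>b$. Hence $(L(N),R(N))\to(L_0,R_0)$ uniformly on $\Sigma$ as $t\to0$. Fix $t\in(0,t_0)$ so small that all these points lie in $B$.

By the Borsuk–Ulam theorem, there is an $N\in\Sigma$ for which $\sigma$ has the same value at $(t,L(N),R(N))$ and at $(t,L(-N),R(-N))$. One set $S_{i,z}$ therefore contains both matrices

$$L(\pm N)\Delta^2R(\pm N)=L_0\Delta\,\bigl(I\pm(N-N^T)-NN^T\bigr)\,\Delta R_0.$$

By convexity it contains their midpoint

$$M=L_0\Delta\,(I-NN^T)\,\Delta R_0.$$

Since $N$ has spectral norm $1$, there is a $w\ne0$ with $NN^Tw=w$. The first $n-k$ components of $w$ vanish, so its last $k$ components do not all vanish. The last $k$ components of $x=(\Delta R_0)^{-1}w$ do not all vanish either, because $\Delta R_0$ is upper triangular. But $Mx=0$, so $M$ is not good. This is a contradiction. □

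**Proof of Theorem 1** (i) We first associate with each $n\times n$ matrix $M$ a pair $(E,G)$ that depends linearly on $M$ and has $T=\ker M$. If $r\ge n$, let $E$ be $M$ followed by zero rows, and let $G=0$. Otherwise let $E$ be the first $r$ rows of $M$, and let $G$ consist of the other $n-r$ rows, the negative of their sum, and zero rows. This is possible because $r+l>n$. The pair is determined exactly when $M$ is good, and we identify it with $M$.

For $z\in R^\nu$, let $S_z$ be the set of $M$ for which (3) has a solution whose $\nu$ counted unknowns equal $z$. With $z$ fixed, $Hy+h$ is jointly affine in $M$ and the remaining unknowns. Thus $S_z$ is a projection of a convex set and is convex. The family is semialgebraic, and its union is the set of good matrices. The lemma gives $\nu\ge D$.

Next fix a solution $y$ of (3) for $M=I$. The matrices $X$ for which $Hy+h$ has the same value at $I+X$ as at $I$ form a linear space $V$ of codimension at most $\mu$. Every matrix in $I+V$ is good.

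The symmetric matrices whose leading block of order $n-k$ vanishes form a space of dimension $D+k$. If $\mu<D+k$, then $V$ contains a nonzero such matrix $X$. Take $x\neq 0$ with $Xx=\lambda x$ and $\lambda\ne0$. Since $x^TXx\ne0$, the last $k$ components of $x$ do not all vanish. So $I-X/\lambda$ is not good, a contradiction.

Finally let $k=n$ and $l>n$. Consider the pairs in which $E=0$ and $G$ consists of the rows of $I+X$, the row $(g-e)^T$, and zero rows. For $(X,g)=0$ the pair is determined, and we fix a solution $y$ of (3). If $\mu<n(n+1)/2+n$, there is a nonzero $(X,g)$ with $X$ symmetric such that $y$ solves (3) for every multiple of $(X,g)$.

If $X\ne0$, some multiple makes the first $n$ rows of $G$ singular. For a nonzero vector $x$ in their kernel, one of $\pm x$ lies in $T$. If $X=0$ and $g_j\ne0$, the multiple $(0,g/g_j)$ puts the $j$th unit vector in $T$. Either case contradicts the correctness of the test.

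(ii) Let $P=[0\ \ I_k]$ be the $k\times n$ matrix that selects the last $k$ components, and let $Q$ be $P$ with the row $-e^TP$ appended. A pair is determined exactly when $Qx\ge0$ on $T$. By Farkas' lemma this holds exactly when

$$YE+ZG=Q,\qquad Z\ge0 \tag{4}$$

is solvable. This system has $(k+1)n$ equations.

If $l=0$, write $YE=[Y_1\ Y_2]$, where $Y_2$ is $k\times k$, and require only

$$Y_1=0,\qquad Y_2+Y_2^T=2I. \tag{5}$$

These are $D+k$ linear equations in $Y$. If the pair is determined, then $YE=P$ is solvable, and hence so is (5). Conversely, (5) and $Ex=0$ give $0=(Px)^TYEx=\|Px\|^2$.

If $k=n$, apply (5) to the matrix $\binom EG$ to express the rank condition in (2), and adjoin the system in (2). This gives $n(n+1)/2+n$ equations. □

The lemma also applies to procedures that inspect optimal values, or that use the solution of one linear program to set up the next. Consider linear programs with equations, inequalities, and free or nonnegative variables. The *order* of such a program is the smaller of its number of variables and its number of constraints, sign restrictions excluded. A *report* on it is one of the following:

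- a primal and a dual optimal solution, with their common value;
- a Farkas certificate of infeasibility;
- a feasible point and an improving ray.

Certificates and rays are normalized so that their objective values are $\pm1$. A report does not include a basis.

**Corollary 1** Suppose a procedure solves in succession a fixed number of linear programs, of fixed formats and orders $\rho_1,\rho_2,\dots$. Suppose the coefficients of each program are affine functions of $(E,G)$, and these functions depend semialgebraically on the earlier reports. If, for all real $(E,G)$ and whichever valid reports are returned, the reports decide whether $(E,G)$ is determined, then

$$\sum_j(2\rho_j+3)\ge D.$$

**Proof** By Carathéodory's theorem, each vector in a report on a program of order $\rho$ can be replaced by one with at most $\rho+1$ nonzero components. The replacement preserves its sign restrictions, its objective value, and its product with the constraint matrix or its transpose. A run that uses only such reports is described by $\sum_j(2\rho_j+3)$ real numbers $z$ and a label $i$ from a finite set, which records the types of the reports and their supports.

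Let $S_{i,z}$ be the set of $M$ for which this run is valid. Once the run is fixed, all the conditions of validity are linear equations and inequalities in $M$. So $S_{i,z}$ is convex. Replace $S_{i,z}$ by the empty set whenever it contains a matrix that is not good. The family remains semialgebraic by the Tarski–Seidenberg theorem.

Every nonsingular $M$ has a run of this kind. By correctness, every matrix that shares this run is good. The lemma now applies. □

In particular, such a procedure needs $\Omega(n)$ programs of order $O(n)$ to decide uniqueness. The rows of (4) show that $n+1$ programs suffice.

We turn to negative tests, for which the shape of $K$ matters. Let $K$ be a product of a polyhedral cone, second-order cones, and cones of positive semidefinite matrices. Define its *depth* by adding $1$ for each second-order cone and $j-1$ for each semidefinite cone of order $j$. This is the count of nonpolyhedral reduction steps used in [7]. Linear tests have depth $0$.

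**Theorem 2**

(i) Every negative test whose cone is such a product, of depth at most $s$, satisfies

$$(s+1)\mu\ge D,\qquad (s+1)(\nu+1)\ge D+k.$$

(ii) Let $0\le s<k$ and $m=\lceil k/(s+1)\rceil$. There is a negative test consisting of linear constraints and $s$ three-dimensional second-order cones, with

$$\nu=(m+1)n,\qquad \mu=(m+1)(r+l).$$

It has only $O(s+1)$ further unknowns and constraints.

Consequently, if $0\le s<k$ and $r+l=O(n)$, the least values of $\mu$ and of $\nu$ among negative tests of depth at most $s$ are both $\Theta(kn/(s+1))$.

**Proof** (i) We use the following consequence of [7, Theorem 4]. Let $F=F'\times F''$ be a closed convex cone with $F''$ polyhedral, and suppose $Hy+h\in F$ is unsolvable. Then there is a $w$ in the dual cone of $F$ with $H^Tw=0$ such that either

(a) $h^Tw<0$, or

(b) $h^Tw=0$ and the $F'$-part of $w$ is not orthogonal to $F'$.

Suppose (3) is unsolvable. Start with $F=K$, and take for $F'$ the product of the nonpolyhedral factors. In case (b), replace $F$ by $F\cap w^\perp$ and repeat. This replaces each factor by a face, and at least one nonpolyhedral factor by a proper face. Proper faces of second-order cones are polyhedral, and proper faces of semidefinite cones are isomorphic to semidefinite cones of lower order. Hence the depth falls, and case (a) occurs after at most $s$ repetitions.

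Let $W$ have the successive vectors $w$ as its columns, padded with zero columns to a total of $s+1$. Then

$$W^Tz\ge_{\rm lex}0\ \text{ for all }z\in K,\qquad W^TH=0,\qquad W^Th<_{\rm lex}0, \tag{6}$$

where the order is lexicographic. Conversely, (6) excludes a solution of (3), as we see by taking $z=Hy+h$.

The first condition in (6) confines $W$ to a fixed convex semialgebraic set, the facial reduction cone of [6]. The lexicographically negative vectors also form a convex semialgebraic set. So (6) is a positive test in the unknown $W$.

At most $(s+1)\mu$ of its unknowns have coefficients that depend on $(E,G)$. At most $(s+1)(\nu+1)$ of its rows depend on $(E,G)$. Theorem 1 gives both inequalities.

(ii) Partition the last $k$ indices into blocks numbered $0,\dots,s$, each with at most $m$ elements. For block $i$, let $q_{i0},\dots,q_{im}$ be its unit vectors and the negative of their sum, padded with zero vectors. A vector $x$ is nonzero on block $i$ exactly when $q_{ij}^Tx>0$ for some $j$.

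The unknowns are vectors $x^0,\dots,x^m\in R^n$ and scalars $\alpha_0,\dots,\alpha_s,\beta_1,\dots,\beta_s$. With the abbreviation $\tau_i=\sum_jq_{ij}^Tx^j$, the test is

$$\begin{aligned}
&Ex^j=0,\quad Gx^j\ge0 &&(0\le j\le m),\\
&(\alpha_i-\tau_i)^2\le\alpha_{i-1}\beta_i,\quad \alpha_{i-1}\ge0,\quad\beta_i\ge0 &&(1\le i\le s),\\
&\alpha_0=\tau_0,\quad \alpha_s=1.
\end{aligned} \tag{7}$$

For each $i$, the middle line is a rotated three-dimensional second-order cone constraint. The device of letting one vanishing variable force the next to vanish is familiar from exact semidefinite duality [5,12] and from Sturm's example on error bounds [14].

If the pair is determined, the first line of (7) forces every $\tau_i$ to vanish. Then $\alpha_0=0$, and successively $\alpha_1=\dots=\alpha_s=0$. So (7) is unsolvable.

Otherwise, let $i$ be the first block on which some $x\in T$ is nonzero. Choose $j$ and scale $x$ so that $q_{ij}^Tx=1$. Put $x^j=x$ and set the other vectors to zero. Then $\tau_a=0$ for $a<i$, and $\tau_i=1$. Put $\alpha_a=0$ for $a<i$ and $\alpha_a=1$ for $a\ge i$. With $\beta_a=(\alpha_a-\tau_a)^2$, this solves (7).

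For the last assertion, note that $D\ge k(n-1)/2$ and $k\ge s+1$. So (i) bounds both $\mu$ and $\nu$ below by $k(n-1)/(2(s+1))$. In (ii) we have $m+1\le3k/(s+1)$. □

Taking $k=n$ in both theorems, with $s=0$ and $s=n-1$, gives the following.

**Corollary 2** Every linear test for uniqueness, positive or negative, has $\mu\ge n(n-1)/2$ and $\nu\ge n(n-1)/2$. The least value of $\min(\mu,\nu)$ over these tests is $n^2/2+O(n)$. In contrast, there is a negative test with $n-1$ three-dimensional second-order cones that has $\nu=2n$ and $\mu=2(r+l)$.

**Remark 1** The lemma is exact for $k=n$. For an orthogonal matrix $U$, the matrices $M$ for which $U^TM+M^TU$ is positive definite form a convex set of nonsingular matrices. By the polar decomposition these sets cover all nonsingular matrices. The orthogonal group is covered by finitely many semialgebraic charts of dimension $n(n-1)/2$.

**Remark 2** The saving in Theorem 2 depends on weak infeasibility. Suppose a negative conic test has an ordinary Farkas certificate whenever it is unsolvable. Then (6) holds with a single column, so the bounds for $s=0$ apply. Every smaller test is therefore weakly infeasible for some data, and we do not propose (7) as a numerical method.

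**Remark 3** A quadratic bound survives for rational data. Let $k=n$, and consider a linear test with rational coefficients that is required to be correct only for rational $(E,G)$. At $M=I$ it has a rational solution if it is positive, and a rational Farkas certificate if it is negative. Fixing this vector produces an affine space of nonsingular rational matrices, of codimension at most $\mu$ or $\nu+1$ respectively. Over any field such a space has dimension at most $n(n-1)/2$ [11; 13, Theorem 1]. Hence $\mu\ge n(n+1)/2$ in the first case, and $\nu+1\ge n(n+1)/2$ in the second.

**Remark 4** Our bounds concern the size of exact formulations, and are not bounds on running time. They fail for randomized tests. Draw $q$ from a density on $R^n$. For each fixed pair, with probability one, $T\ne\{0\}$ holds exactly when there are $x,x'\in T$ with $q^T(x-x')=1$. This amounts to applying the perturbation criterion of [8, Theorem 1] in the two directions $\pm q$.

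Some restriction on the coefficients is also necessary. With $M=\binom EG$, the single equation $\det(M^TM)\,y=1$ expresses the rank condition. We leave open whether the quadratic bounds persist when the coefficients are polynomials of bounded degree in the data.
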